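\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\fu}{f_{\mathrm{uni}}}
\newcommand{\ft}{f_{\mathrm{tab}}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\dn}[1]{\|#1\|_{\star}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\lse}{lse}

\title{Rotation-Invariant Methods Match SignGD:\\ Cross-Entropy Under Heavy-Tailed Class Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

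\begin{document}
\maketitle

\begin{abstract}
Sign-based optimizers provably beat gradient descent (GD) on simple language models with heavy-tailed token frequencies. The gap is attributed to a loss geometry that favors non-Euclidean updates, but the known lower bounds for these cross-entropy models concern particular Euclidean algorithms. We ask whether class imbalance slows down every Euclidean method, that is, every method that only forms linear combinations and inner products of gradients. We prove that it does not. On the softmax unigram model with $d$ tokens, a Euclidean method reaches error $\epsilon$ with $O(\log(d/\epsilon))$ gradients, for every token distribution. The reason is that the Hessian at $-\theta$ can be used to invert the Hessian at $\theta$. At fixed accuracy, polylogarithmically many gradients still suffice when each is computed on a fresh mini-batch of size $\widetilde O(d)$. On $n$-gram models, Euclidean methods simulate arbitrary coordinate-wise arithmetic at constant cost per operation. On softmax output layers with centered features and arbitrary labels, they match per-token normalized descent up to logarithms and a factor $\sqrt\kappa$, where $\kappa$ is the condition number of the features. This factor is necessary already for two balanced classes.
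\end{abstract}

\section{Introduction}

Adam trains language models much faster than stochastic gradient descent, and a leading explanation is heavy-tailed class imbalance \citep{kunstner24}. Rare tokens account for much of the loss, yet their gradients are tiny, and a single learning rate cannot serve both them and the frequent tokens.

\citet{yadav25} made this explanation rigorous in the \emph{softmax unigram model}, which fits $d$ logits to a Zipfian distribution. To reach a small fixed error $\epsilon$, GD with a step size independent of $d$ needs $d^{1-O(\epsilon)}$ iterations. Sign gradient descent (SignGD), which is normalized steepest descent in the $\ell_\infty$ norm, needs $\widetilde O(\log^2d/\epsilon)$. On the bigram model, the cost of GD approaches $d^2$ \citep{benhaim26}.

These results suggest that language data creates a geometry that only a non-Euclidean optimizer can exploit. Such a conclusion requires a lower bound for all Euclidean methods. \citet{yadav25} pose the next case, normalized GD, as an open problem. We consider the whole class:
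\begin{quote}
\emph{Does heavy-tailed class imbalance make every rotation-invariant first-order method slow?}
\end{quote}

Quadratic models suggest that it does. There, $T$ gradients only produce polynomials of degree $T$ in the Hessian, and on power-law spectra even conjugate gradients converges at a polynomial rate \citep{velikanov24}.

We show that under cross-entropy the answer is no. The softmax acts in the token basis, so gradient evaluations can perform token-wise operations for an algorithm that does not know that basis. Our methods have the same guarantees after an unknown rotation of the entire parameter space, although they make far too few queries to learn the rotation. Our contributions are the following.

\begin{enumerate}
\item In Section~\ref{sec:det}, we implement a Newton step on the unigram model with three gradients. This gives a Euclidean method that needs $O(\log(d/\epsilon))$ gradients for every target distribution (Theorem~\ref{thm:uni}), which improves on the SignGD guarantee above in both $d$ and $\epsilon$.
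\item In Section~\ref{sec:sto}, we show that exact gradients are not needed. At fixed accuracy and any batch size $B$, a Euclidean method needs $\widetilde O(1+d/B)$ fresh mini-batches (Theorem~\ref{thm:sto}). Up to logarithms, this is minimax optimal among all algorithms.
\item In Section~\ref{sec:ext}, we treat models with context. On $n$-gram models, Euclidean methods simulate coordinate-wise algorithms and converge with polylogarithmically many gradients (Theorem~\ref{thm:tab}). For softmax output layers, we prove a bound that holds for all label distributions and grows as $\sqrt\kappa$ in the feature condition number (Theorem~\ref{thm:out}). A matching lower bound gives a cross-entropy problem on which SignGD does beat every Euclidean method (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

\textbf{Class imbalance and sign descent.}
\citet{kunstner25} derive scaling laws for GD and sign descent on a Zipfian bigram model with the squared loss. The closest works to ours use cross-entropy. \citet{yadav25} prove the unigram separation and extend it to SignSGD with weight decay and batches of size $64d\log d/\epsilon^2$. \citet{benhaim26} obtain exact bigram asymptotics for GD. They also derive a $\sqrt{\log d}$ iteration count for sign descent at fixed relative error, under a random model of its oscillations. \citet{lezane26} compare optimizer geometries under imbalance in continuous time. All of these study specified update rules, and our results are consistent with theirs.

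\textbf{Rotation-invariant methods.}
The gradient-span model and its polynomial lower bounds are classical \citep{nemirovski83}. \citet{velikanov24} give tight rates for quadratics with power-law spectra. \citet{xie25} show empirically that Adam deteriorates when the loss is randomly rotated. The statistical lower bounds of \citet{ng04} and \citet{ghosh26} concern rotations of the inputs, whereas we count gradient evaluations under rotations of the parameters. Non-quadratic structure is also known to help GD on separable logistic regression \citep{wu24}. We make no separability assumption.

\textbf{Tools.}
Gradient differences give Hessian-vector products \citep{martens10} and third directional derivatives \citep{nesterov21}. Our unigram method is Newton path-following, and its step is the natural gradient \citep{amari98}. Lemma~\ref{lem:reflect} is analogous to the inversion identity for self-scaled barriers \citep{nesterov97}. We also use Newton--Schulz iterations \citep{higham08} and the Frank--Wolfe analysis of normalized descent with weight decay \citep{jaggi13,xie24}. To our knowledge, the use of softmax derivatives to compute in an unknown token basis is new.

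\section{Towards a Complete Baseline: From GD to All Euclidean Methods}

\begin{definition}[Euclidean method]\label{def:euc}
A method is \emph{Euclidean} if each query point and the output are linear combinations of the gradients received so far. The coefficients may depend only on the inner products of these gradients and on stated problem parameters, such as $d$ and $\epsilon$. In particular, the first query is $0$.
\end{definition}

GD, normalized GD, norm clipping, heavy-ball and Nesterov momentum, and L-BFGS with prescribed step sizes are Euclidean. Adam and SignGD are not. If $O$ is orthogonal, a Euclidean method sees the same inner products on $\theta\mapsto f(O\theta)$ as on $f$, so it attains the same losses. Our upper bounds use Definition~\ref{def:euc}. Our lower bound allows arbitrary coefficients.

\textbf{Notation.}
Throughout, $d\ge2$ and $0<\epsilon\le1/2$. We write $\lse(\theta)=\log\sum_ie^{\theta_i}$, $\sigma=\nabla\lse$ for the softmax, and $u=\one/d$. For $v\in\R^d$, let $\mean(v)=\ip uv$, $\Pi v=v-\mean(v)\one$ and $\osc(v)=\max_iv_i-\min_iv_i$. We call $v$ \emph{centered} if $\Pi v=v$. Products, quotients, functions and inequalities of vectors are coordinate-wise.

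For an arbitrary probability vector $p$, the softmax unigram objective is
\[
\boxed{\fu(\theta)=\KL(p\,\|\,\sigma(\theta))},\qquad \nabla\fu(\theta)=\sigma(\theta)-p .
\]
One gradient reveals $p$. The difficulty for a Euclidean method is to produce $\log p$ without applying any function to individual coordinates.

\section{Deterministic Softmax Unigram Analysis}\label{sec:det}

\subsection{The Reflection Identity}

The curvature of $\fu$ in coordinate $i$ is about $\sigma(\theta)_i$, so a good preconditioner divides by $\sigma(\theta)$. Since $\sigma(-\theta)$ is proportional to $1/\sigma(\theta)$, the loss applies this preconditioner at the reflected point.

\begin{lemma}[Reflection identity]\label{lem:reflect}
Let $q=\sigma(\theta)$, $q^-=\sigma(-\theta)$, $b=q^--u$ and $c=\ip q{q^-}/d$. For every centered $r$, the vector $\Delta=\Pi(r/q)$ solves $\nabla^2\fu(\theta)\Delta=r$, and
\[
\Delta=\frac{\nabla^2\fu(-\theta)\,r+\ip br\,b}{c}.
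\]
\end{lemma}

The right-hand side needs one Hessian-vector product, which we replace by a difference of gradients. The remaining quantities are linear combinations and inner products of gradients.

\subsection{Success of a Euclidean Method}

Newton's method needs a good starting point. Algorithm~\ref{alg:uni} therefore follows the targets $(u+sp)/(1+s)$ while $s$ grows geometrically. It stores a constant number of vectors.

\begin{algorithm}[ht]
\caption{Reflected Newton Method}\label{alg:uni}
\begin{algorithmic}[1]
\State $\theta_0\gets0$, \ $g_0\gets\nabla\fu(0)$, \ $h\gets\epsilon^2/(2000d)$, \ $T\gets\lceil4\log(2d/\epsilon)\rceil+\lceil4\log(4/\epsilon)\rceil$
\For{$t=0,\dots,T-1$}
\State $g\gets\nabla\fu(\theta_t)$, \ $g^-\gets\nabla\fu(-\theta_t)$, \ $s_t\gets\min\{e^{t/4}/d,\,2/\epsilon\}$
\State $r\gets g_0/(1+s_t)-g$, \ $b\gets g^--g_0$, \ $c\gets(\ip{g-g_0}b+1/d)/d$
\State $\theta_{t+1}\gets\theta_t+c^{-1}\big[(\nabla\fu(-\theta_t+hr)-g^-)/h+\ip br\,b\big]$
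\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Euclidean upper bound]\label{thm:uni}
Algorithm~\ref{alg:uni} is Euclidean and evaluates $3T+1=O(\log(d/\epsilon))$ gradients. For every probability vector $p$, it satisfies $\fu(\theta_T)\le\epsilon$.
\end{theorem}

Both proofs are in Appendix~\ref{app:uni}. Any polynomial lower bound on the unigram model must therefore use some property of the algorithm beyond its being Euclidean.

\section{Stochastic Softmax Unigram Analysis}\label{sec:sto}

Finite differences amplify noise, so one might expect a separation to return with mini-batches. We now let a query at $\theta$ return $\sigma(\theta)-\hat p$, where $\hat p$ is the empirical distribution of $B$ independent tokens from $p$. \emph{Every query uses a fresh batch}, so the noise does not cancel between queries.

\begin{theorem}[Euclidean upper bound under mini-batch noise]\label{thm:sto}
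Let $0<\zeta\le1/2$. There is a Euclidean method that makes $O(\epsilon^{-1/4}\log^4(d/\epsilon))$ queries with any batch size $B\ge B_0$, where
\[
B_0=O\Big(\frac d{\epsilon^4}\log^8\frac d\epsilon\,\log\frac d{\epsilon\zeta}\Big),
\]
and, for every $p$, outputs $\theta$ with $\fu(\theta)\le\epsilon$ with probability at least $1-\zeta$.
\end{theorem}

For smaller $B$, we average $\lceil B_0/B\rceil$ queries at each point. For fixed $\epsilon$ and $\zeta$, the total is $\widetilde O(1+d/B)$ queries at every batch size. Learning an arbitrary distribution to small constant total variation error requires $\Omega(d)$ samples \citep{canonne20}. By Pinsker's inequality, no optimizer improves on this trade-off by more than logarithms in the worst case over $p$.

The proof is in Appendix~\ref{app:sto}. The obstacle is that moving the rare logits takes coefficients of order $d$, which inject large noise into the frequent logits. We write the logarithm as the minimum of its tangent lines and impose these lines one at a time, from rare tokens to frequent ones. While the coefficients are large, the frequent logits lie far above their targets, and later stages erase their noise.

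\section{Extending the Analysis to Models with Context}\label{sec:ext}

The mechanism behind the extensions is that, for centered $v$ and $w$,
\[
\nabla^3\lse(0)[v,w]=\Pi(vw)/d .
\]
Thus a constant number of gradients yields a coordinate-wise product. By repeated squaring, $O(T)$ gradients reach polynomials of degree $2^T$, compared with degree $O(T)$ on a quadratic.

\subsection{Simulating Coordinate-Wise Optimizers on $n$-Gram Models}

Let context $j$ have frequency $\pi_j>0$, next-token distribution $P_j$, and its own row $\theta_j\in\R^d$ of logits. The objective is
\[
\ft(\Theta)=\sum_j\pi_j\KL(P_j\,\|\,\sigma(\theta_j)).
\]
Both the contexts and the tokens may be imbalanced. We assume a known $\rho\in(0,1]$ such that $\pi_j\|P_j-u\|_\infty\ge\rho$ whenever $P_j\ne u$. For the empirical loss on any corpus of $N$ context--token pairs, $\rho=1/(Nd)$ is valid.

A \emph{coordinate-wise algorithm} is a fixed sequence of steps, each producing an array of the same shape as $\Theta$. A step forms an array with all entries equal to a given constant, adds or multiplies two earlier arrays entry by entry, or evaluates $\nabla\ft$ at an earlier array. Newton iterations for reciprocals and inverse square roots have this form, so the class contains approximations of the Adam and SignGD updates.

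\begin{theorem}[Simulation on $n$-gram models]\label{thm:tab}\leavevmode
\begin{enumerate}
\item[(a)] Consider a coordinate-wise algorithm with $S$ steps whose entries are bounded by $M_0\ge2$, and let $0<\delta\le1/2$. A Euclidean method computes its output, up to a constant shift in each row and Frobenius error $\delta$, with
\[
O\big(S+\log(d/\rho)+\log\log(M_0/\delta)\big)
\]
gradients.
\item[(b)] A Euclidean method reaches $\ft(\Theta)\le\epsilon$ with $O(\log(1/\rho)+\log^2(d/\epsilon))$ gradients.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tab}. Row shifts do not change the loss, and the bounds do not depend on the context length. On the Zipfian bigram model of \citet{benhaim26}, one can take $\rho=\Omega(1/(d\log^2d))$, so $O(\log^2(d/\epsilon))$ gradients suffice.

\subsection{Softmax Output Layers with Arbitrary Labels}

We next train a softmax layer on frozen features, as in the frozen-transformer experiments of \citet{kunstner24} and \citet{yadav25}. Let $(x,y)\in\R^m\times[d]$ be random, let $z=(1,x)$, and define
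\[
\fo(W)=\E[\lse(Wz)-(Wz)_y],\qquad W\in\R^{d\times(m+1)} .
\]
The conditional law of $y$ is arbitrary. We assume that the features are centered and scaled: $\E x=0$, the spectrum of $C=\E xx^\top$ lies in $[\mu,\kappa\mu]\subset(0,1/2]$, and $\E\|z\|_2^5\le M_0$.

Put $\Sigma=\E zz^\top=\diag(1,C)$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. The analogue of the $\ell_\infty$ norm is the largest root-mean-square logit,
\[
\rn W=\max_k\|w_k\|_\Sigma,\qquad\text{with dual norm}\qquad \dn G=\sum_k\|g_k\|_{\Sigma^{-1}} .
\]
Steepest descent in this norm normalizes the gradient of each token separately. Adaptivity in the last layer is known to be important in practice \citep{zhao25}.

Let $\Lambda$ satisfy $\E\|Wz\|_\infty^2\le\Lambda\rn W^2$ for all $W$. Then $\fo$ is $\Lambda$-smooth in this norm. By Cauchy--Schwarz, $\Lambda=m+1$ is always valid. If $\E\exp(\ip wz^2/K^2)\le2$ whenever $\|w\|_\Sigma\le1$, then Jensen's inequality gives $\Lambda=K^2\log(2d)$. Per-token normalized descent with weight decay competes with all $W^\circ$ of norm at most $R$ after $O(\Lambda R^2/\epsilon)$ steps \citep{jaggi13,xie24}.

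\begin{theorem}[Euclidean upper bound for output layers]\label{thm:out}
Let $R\ge1$. Given $d,\epsilon,R,\Lambda,\mu,\kappa$ and $M_0$, a Euclidean method evaluates
\[
O\Big(\frac{\Lambda R^2}\epsilon\Big(\sqrt\kappa+\log^2\frac{dRM_0}{\mu\epsilon}\Big)\Big)
\]
gradients and outputs $W$ with $\fo(W)\le\min_{\rn{W^\circ}\le R}\fo(W^\circ)+\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:out}. The class frequencies enter only through $R$, and a bias that fits Zipfian frequencies has norm $O(\log d)$. In contrast, the usual accelerated bound scales with $\|W^\circ\|_F$, which is $\Omega(\sqrt d)$ for that bias alone.

\subsection{Failure of All Euclidean Methods: Ill-Conditioned Features}

\begin{theorem}[Euclidean lower bound]\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that, for every integer $n\ge1$, some instance of $\fo$ with two balanced classes has the following properties.
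\begin{enumerate}
\item[(a)] It has $\kappa=16n^2$, $\Lambda=2$, $\log(M_0/\mu)=O(\log\kappa)$, and a minimizer with $\rn{W^\circ}\le1$.
\item[(b)] Every method whose queries and output lie in the span of earlier gradients has suboptimality at least $\epsilon_0$ after $n=\sqrt\kappa/4$ gradients.
\item[(c)] SignGD with weight decay has suboptimality at most $6\log T/T$ at any horizon $T\ge2$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses Gaussian features to transfer the classical polynomial argument to cross-entropy. For $R=1$, $\Lambda=2$ and fixed $\epsilon<\epsilon_0$, Theorem~\ref{thm:out} is therefore tight in $\kappa$ up to a constant factor.

\section{Conclusion and Future Direction}

Under cross-entropy, class imbalance slows down GD but does not polynomially separate non-Euclidean methods from the Euclidean class. We proved this for unigram and $n$-gram models, and for output layers with well-conditioned sub-Gaussian features and logits of polylogarithmic size. Ill-conditioned features do produce such a separation. In these models, the benefit of SignGD under imbalance is that it obtains, with one gradient and a fixed rule, a rescaling that a Euclidean method can extract from the loss with additional queries.

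Our results concern oracle complexity. They do not imply that tuned momentum is fast, and the bounds in Sections~\ref{sec:det} and~\ref{sec:ext} assume exact gradients and real arithmetic. It remains open whether Theorems~\ref{thm:tab} and~\ref{thm:out} hold with fresh mini-batches of near-optimal size, and whether similar simulations exist for hidden layers.

\begin{thebibliography}{99}\small
\bibitem[Amari(1998)]{amari98} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 1998.
\bibitem[Benhaim et~al.(2026)]{benhaim26} A.~Benhaim, F.~Bach, F.~Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
\bibitem[Canonne(2020)]{canonne20} C.~Canonne. A short note on learning discrete distributions. arXiv:2002.11457.
\bibitem[Ghosh et~al.(2026)]{ghosh26} A.~Ghosh, B.~Yu, M.~Warmuth, P.~Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
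\bibitem[Higham(2008)]{higham08} N.~Higham. \emph{Functions of Matrices}. SIAM, 2008.
\bibitem[Jaggi(2013)]{jaggi13} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kunstner and Bach(2025)]{kunstner25} F.~Kunstner, F.~Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227.
\bibitem[Kunstner et~al.(2024)]{kunstner24} F.~Kunstner, R.~Yadav, A.~Milligan, M.~Schmidt, A.~Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449.
\bibitem[Lezane et~al.(2026)]{lezane26} C.~Lezane, F.~Bachoc, J.~Bolte, J.-M.~Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.
\bibitem[Martens(2010)]{martens10} J.~Martens. Deep learning via Hessian-free optimization. \emph{ICML}, 2010.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski83} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
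\bibitem[Nesterov(2021)]{nesterov21} Y.~Nesterov. Superfast second-order methods for unconstrained convex optimization. \emph{J. Optim. Theory Appl.}, 2021.
\bibitem[Nesterov and Todd(1997)]{nesterov97} Y.~Nesterov, M.~Todd. Self-scaled barriers and interior-point methods for convex programming. \emph{Math. Oper. Res.}, 1997.
\bibitem[Ng(2004)]{ng04} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem[Velikanov and Yarotsky(2024)]{velikanov24} M.~Velikanov, D.~Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. \emph{JMLR}, 2024. arXiv:2202.00992.
\bibitem[Wu et~al.(2024)]{wu24} J.~Wu, P.~Bartlett, M.~Telgarsky, B.~Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem[Xie and Li(2024)]{xie24} S.~Xie, Z.~Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. \emph{ICML}, 2024.
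\bibitem[Xie et~al.(2025)]{xie25} S.~Xie, M.~A.~Mohamadi, Z.~Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. \emph{ICLR}, 2025.
\bibitem[Yadav et~al.(2025)]{yadav25} R.~Yadav, S.~Xie, T.~Wang, Z.~Li. Provable benefit of SignGD: a minimal model under heavy-tailed class imbalance. arXiv:2512.00763.
\bibitem[Zhao et~al.(2025)]{zhao25} R.~Zhao, D.~Morwani, D.~Brandfonbrener, N.~Vyas, S.~Kakade. Deconstructing what makes a good optimizer for autoregressive language models. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix

\section{Proofs of the Deterministic Unigram Rate}\label{app:uni}

For a positive probability vector $p'$, the vector $\log(\sigma(\theta)/p')$ has a nonnegative coordinate and a nonpositive coordinate. Hence
\begin{equation}\label{eq:osc}
\|\log(\sigma(\theta)/p')\|_\infty\le\osc(\theta-\log p').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
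The Hessian $\nabla^2\fu(\theta)=\diag(q)-qq^\top$ annihilates $\one$ and maps $r/q$ to $r$. The product $q_iq_i^-$ does not depend on $i$, so it equals $c$, and $r/q=q^-r/c$. Since $r$ is centered, $q^-r=\nabla^2\fu(-\theta)r+\ip br\,q^-$. Applying $\Pi$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
The algorithm is Euclidean by inspection. For $0\le t\le T$, let $p^{(t)}=(u+s_tp)/(1+s_t)$ and $a_t=\osc(\theta_t-\log p^{(t)})$. We first show that $a_t\le1$ for all $t$. Initially, $a_0=\osc(\log(1+p))\le\log2$.

Suppose $a_t\le1$ and put $q=\sigma(\theta_t)$. Since $g_0=u-p$, the algorithm has $r=p^{(t)}-q$, and its $b$ and $c$ are those of Lemma~\ref{lem:reflect}. Let $x=\log(q/p^{(t)})$, so that $\|x\|_\infty\le a_t$ by \eqref{eq:osc}. With an exact Hessian-vector product, $\theta_{t+1}-\log p^{(t)}$ would equal $x+e^{-x}-1$ up to a constant shift. By convexity, its coordinates lie in $[0,(e-2)a_t]$.

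We next bound the finite-difference error. Let $q(s)=\sigma(-\theta_t+sr)$. Then
\[
q_i''(s)=q_i(s)\big[(r_i-\ip{q(s)}r)^2-\operatorname{Var}_{q(s)}(r)\big].
\]
Since $\osc(r)\le2$, we have $|q_i''(s)|\le4e^{2h}q_i^-$ for $0\le s\le h$. The error in coordinate $i$ of $\theta_{t+1}$ is therefore at most $3hq_i^-/c=3h/q_i$. Because $q_i\ge p_i^{(t)}/e\ge\epsilon/(3ed)$, this is at most $\epsilon/80$. Thus
\begin{equation}\label{eq:contract}
\osc(\theta_{t+1}-\log p^{(t)})\le0.72a_t+\epsilon/40\le3/4 .
\end{equation}
Since $1\le s_{t+1}/s_t\le e^{1/4}$, we have $\osc(\log(p^{(t+1)}/p^{(t)}))\le1/4$. Hence $a_{t+1}\le1$.

During the last $\lceil4\log(4/\epsilon)\rceil$ iterations, $s_t=2/\epsilon$ is constant. As $0.72\le e^{-1/4}$, iterating \eqref{eq:contract} gives $a_T\le\epsilon/4+\epsilon/11\le\epsilon/2$. Finally, $p\le(1+\epsilon/2)p^{(T)}$, so \eqref{eq:osc} gives $\fu(\theta_T)\le\log(1+\epsilon/2)+a_T\le\epsilon$.
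\end{proof}

\section{Proof of the Stochastic Unigram Rate}\label{app:sto}

For a sufficiently small absolute constant $c_0>0$, set
\[
\tau=\frac\epsilon{4d},\quad\delta=\frac{\sqrt\epsilon}{10},\quad\gamma=\sqrt\delta,\quad S=\Big\lceil\frac{\log(2/\tau)}\gamma\Big\rceil,\quad L=\log\frac{8dS}{\tau\delta},\quad\Gamma=\frac{3L^2}\delta,\quad\nu=\frac{c_0\epsilon^{3/2}}{L^4}.
\]
Then $L=\Theta(\log(d/\epsilon))$, $\gamma S+\delta\le L$, and $\nu\le1/(500\Gamma^2)$.

Let $\bar p=p+\tau$. The method makes a fixed number $T$ of queries. By Bernstein's inequality and a union bound, with probability at least $1-2dT\exp(-B\nu^2\tau/3)$, every batch satisfies
\begin{equation}\label{eq:good}
|\hat p-p|\le\nu\sqrt{\tau\bar p}.
\end{equation}
We take $B_0=3\log(2dT/\zeta)/(\nu^2\tau)$ and argue deterministically on this event.

All stochastic gradients are centered. We may therefore work with linear combinations of gradients plus known multiples of $\one$. Their means and norms are known to a Euclidean method. The multiple of $\one$ is dropped at each query and in the output, which does not affect the softmax.

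Let $\hat g_0=u-\hat p_0$ be the first gradient, and put $r=u-\hat g_0+\tau=\hat p_0+\tau$. Then $r\ge\tau$, $\|r\|_1\le2$ and $|r-\bar p|\le\nu\bar p$. Given a later gradient $\hat g(y)$, define
\[
\hat\sigma(y)=\hat g(y)-\hat g_0+u=\sigma(y)+\xi,\qquad \xi=\hat p_0-\hat p .
\]
By \eqref{eq:good},
\begin{equation}\label{eq:noise}
|\xi|\le4\nu r,\qquad\|\xi\|_2\le2\nu/\sqrt d\le2\nu\|\sigma(y)\|_2 .
\end{equation}

We first recover the softmax normalization from gradient norms.

\begin{lemma}[Partition function]\label{lem:Z}
Suppose $y\le0$ and $\mean((-y-\Gamma)_+)\le1/10$. With $O(L)$ queries, a Euclidean method computes $\hat Z\in[Z/2,Z]$, where $Z=\sum_ie^{y_i}$.
\end{lemma}
\begin{proof}
Let $A(y)=\log\mean(e^y)-\mean(y)\ge0$. Direct calculation gives $A(2y)=2A(y)+\log(d\|\sigma(y)\|_2^2)$. Choose an integer $J$ with $5\Gamma^2\le2^J<10\Gamma^2$. Then $J=O(L)$ and
\[
A(y)=2^JA(2^{-J}y)+\sum_{j=1}^J2^{j-1}\log\big(d\|\sigma(2^{-j}y)\|_2^2\big).
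\]
On $t\ge0$, the function $\psi(t)=e^{-t}-1+t$ is $1$-Lipschitz and at most $t^2/2$. Using $\log s\le s-1$, we obtain
\[
0\le2^JA(2^{-J}y)\le2^J\mean\big(\psi(-2^{-J}y)\big)\le2^{-J}\Gamma^2/2+1/10\le1/5 .
\]
Let $\hat A$ be the sum over $j$ with $\hat\sigma$ in place of $\sigma$. By \eqref{eq:noise}, each logarithm changes by at most $5\nu$, so the sum changes by at most $5\nu2^J\le1/10$. Hence $-3/10\le\hat A-A(y)\le1/10$. Take $\hat Z=d\exp(\mean(y)+\hat A-1/10)$.
\end{proof}

The next subroutine removes the positive part of a vector.

\begin{lemma}[Trimming]\label{lem:trim}
Suppose $\lambda\in[\tau,3]$ and $-L\le v\le2r/\lambda$. With $O(L^3)$ queries, a Euclidean method computes a vector $\Trim(v)$ such that
\[
\min(v,0)-\delta/S-80\nu r/\lambda\le\Trim(v)\le\min(v,\delta).
\]
\end{lemma}
\begin{proof}
Put $v_0=v$, $m_t=(4/\tau)(1-\frac1{2L})^t$ and $\beta_t=L/m_t$. While $m_t>\delta$, set
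\[
y_t=\beta_t(v_t-m_t),\qquad w_t=\hat Z(y_t)/\beta_t,\qquad v_{t+1}=v_t-w_t\big(\hat\sigma(y_t)+4\nu r\big).
\]
Return the last iterate. There are $O(L^2)$ iterations. The term $4\nu r$ makes the noise one-sided.

Write $W_t=\sum_{s<t}w_s$ and $\chi_t=e^{-L}\sum_{s<t}1/\beta_s$. Note that $\chi_t\le8e^{-L}/\tau=\delta/(dS)$. We prove by induction that
\begin{equation}\label{eq:inv}
\min(v,0)-\chi_t-8\nu W_tr\le v_t\le\min(v,m_t),\qquad W_t\le\ip\one{v-v_t}.
\end{equation}
This holds at $t=0$. Whenever it holds,
\[
W_t\le\|v_+\|_1+\delta+16\nu W_t\le5/\lambda+W_t/2,\qquad\text{so}\qquad W_t\le10/\lambda .
\]
Thus \eqref{eq:inv} at the last iterate proves the lemma.

Suppose \eqref{eq:inv} holds and $m_t>\delta$. Then $y_t\le0$, and
\[
-y_t\le L+\frac L\delta\Big(L+1+\frac{80\nu r}\tau\Big)\le\Gamma+\frac{80\nu L}{\delta\tau}\,r .
\]
The last term has mean at most $640\nu L/(\delta\epsilon)\le1/10$, so Lemma~\ref{lem:Z} applies. Together with \eqref{eq:noise}, it gives, for some $\alpha\in[1/2,1]$,
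\[
\phi(v_t)-8\nu w_tr\le v_{t+1}\le\phi(v_t),\qquad\phi(x)=x-\frac\alpha{\beta_t}e^{\beta_t(x-m_t)} .
\]
The function $\phi$ is nondecreasing on $(-\infty,m_t]$. Therefore
\[
v_{t+1}\le\phi(m_t)\le m_t-\frac1{2\beta_t}=m_{t+1},\qquad
\phi(v_t)\ge\phi(\min(v_t,0))\ge\min(v_t,0)-\frac{e^{-L}}{\beta_t}.
\]
The lower bound in \eqref{eq:inv} is nonpositive, so it also bounds $\min(v_t,0)$ from below. This gives the lower bound at time $t+1$. Finally, $v_t-v_{t+1}\ge w_t\sigma(y_t)\ge0$, which gives $v_{t+1}\le v$ and the bound on $W_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
For $0\le s\le S$, let $\lambda_s=\tau e^{\gamma s}\in[\tau,3]$. Let $\ell_s=r/\lambda_s+\log\lambda_s-1$, which is the tangent of the logarithm at $\lambda_s$, evaluated at $r$. The method computes
\[
\theta_0=\ell_0,\qquad\theta_s=\ell_s+\Trim(\theta_{s-1}-\ell_s),
\]
and outputs $\theta_S$. It makes $T=O(SL^3)=O(\epsilon^{-1/4}L^4)$ queries.

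We claim that
\begin{equation}\label{eq:outer}
\min_{k\le s}\Big(\ell_k-80\nu r\sum_{j=k}^s\lambda_j^{-1}\Big)-\frac{s\delta}S\le\theta_s\le\min_{k\le s}\ell_k+\delta .
\end{equation}
This holds for $s=0$. The induction step follows from Lemma~\ref{lem:trim} with $\lambda=\lambda_s$, once we verify its hypothesis. Put $\omega=160\nu/\gamma$, so that $\omega\le\gamma/2\le1-e^{-\gamma}$ and $80\nu\sum_{j\ge k}\lambda_j^{-1}\le\omega/\lambda_k$. By \eqref{eq:outer} at $s-1$,
\begin{align*}
\theta_{s-1}-\ell_s&\le r/\lambda_{s-1}-\gamma+\delta\le2r/\lambda_s,\\
\theta_{s-1}-\ell_s&\ge\min_{k<s}\Big[r\Big(\frac{1-\omega}{\lambda_k}-\frac1{\lambda_s}\Big)-\gamma(s-k)\Big]-\delta\ge-\gamma S-\delta\ge-L .
\end{align*}
This proves \eqref{eq:outer}.

By concavity, $\ell_k-\omega r/\lambda_k\ge\log((1-\omega)r)$ for every $k$. Also, each $r_i\in[\tau,2]$ is within a factor $e^\gamma$ of some $\lambda_k$, so $\min_k\ell_k\le\log r+\gamma^2$. Hence
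\[
\osc(\theta_S-\log\bar p)\le3\delta+2\omega+3\nu\le\sqrt\epsilon/2 .
\]
Up to a constant shift, write $\theta_S=\log\bar p+x$ with $\ip px=0$. Then $\|x\|_\infty\le\sqrt\epsilon/2$. Using $p\le\bar p$ and $e^{t}\le1+t+t^2\le3$ for $|t|\le1$, we conclude that
\[
\fu(\theta_S)\le\log\sum_i\bar p_ie^{x_i}\le\log(1+\epsilon/4+3d\tau)\le\epsilon .\qedhere
\]
\end{proof}

\section{Generic Tools for Computing with Derivatives}\label{app:tools}

For $k=2,3,4$, let $D_k(V_1,\dots,V_{k-1})$ denote the vector $\nabla^kf(0)[V_1,\dots,V_{k-1},\cdot\,]$. A \emph{program} is a fixed sequence of instructions, each writing a scalar or vector register. An instruction forms a scalar constant or the zero vector, a sum, a product with a scalar, an inner product, a gradient of $f$, or a value of some $D_k$. Matrices are treated as vectors with the Frobenius norm.

\begin{lemma}[From programs to Euclidean methods]\label{lem:prog}
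Consider a program with $S$ instructions. Suppose $M\ge2$ bounds the norms of all its registers and of $\nabla^kf(\theta)$ for all $\theta$ and $2\le k\le5$. Let $0<\delta\le1$.
\begin{enumerate}
\item[(i)] For an absolute constant $c_1$, perturbing any input registers and the result of each instruction by at most $\delta M^{-c_1S}$ changes each register by at most $\delta$.
\item[(ii)] If the program has no inputs, a Euclidean method depending only on the program, $M$ and $\delta$ computes its output to error $\delta$ with at most $8S$ gradients.
\end{enumerate}
\end{lemma}
\begin{proof}
On arguments of norm at most $M+1$, each instruction is $M^{O(1)}$-Lipschitz. Induction gives (i). For (ii), replace $D_k$ by
\[
h^{1-k}\sum_{I\subseteq[k-1]}(-1)^{k-1-|I|}\nabla f\Big(h\sum_{i\in I}V_i\Big)
=\int_{[0,1]^{k-1}}\nabla^kf\Big(h\sum_it_iV_i\Big)[V_1,\dots,V_{k-1},\cdot\,]\,dt .
\]
This uses at most eight gradients and has error $hM^{O(1)}$. Choose $h$ small enough and apply (i). Every vector register is now a combination of gradients whose coefficients are determined by their inner products.
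\end{proof}

\begin{lemma}[Newton--Schulz iteration]\label{lem:ns}
If $t_0\in[0,1]$ and $t_{i+1}=t_i(3-t_i^2)/2$, then $0\le1-t_i\le\exp(-2^it_0^2)$.
\end{lemma}
\begin{proof}
We have $1-t_{i+1}^2=(1-t_i^2)^2(1-t_i^2/4)$. Hence $t_i\in[0,1]$ and $1-t_i\le1-t_i^2\le(1-t_0^2)^{2^i}$.
\end{proof}

The derivatives of $\lse$ are joint cumulants under the softmax distribution. Those of order at most five thus have operator norms bounded by an absolute constant. At the origin, for centered $v_1,v_2,v_3$,
\begin{equation}\label{eq:cum}
\begin{aligned}
d\,\nabla^2\lse(0)[v_1]&=v_1,\qquad\qquad d\,\nabla^3\lse(0)[v_1,v_2]=\Pi(v_1v_2),\\
d\,\nabla^4\lse(0)[v_1,v_2,v_3]&=\Pi(v_1v_2v_3)-\mean(v_1v_2)v_3-\mean(v_1v_3)v_2-\mean(v_2v_3)v_1 .
\end{aligned}
\end{equation}

\section{Proof of Theorem~\ref{thm:tab}}\label{app:tab}

Here $\Pi$ acts on each row. A row with $P_j=u$ is zero in every vector register of a program, and zero is optimal for that row. Such a row is constant in every array of a coordinate-wise algorithm. We may therefore ignore these rows. At most $1/\rho$ rows remain, and they satisfy $c_j:=\pi_j/d\in[\rho/d,1/2]$. For scalars $a=(a_j)$, let $aV$ denote the array with rows $a_jv_j$.

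\paragraph{Row-wise inner products.}
Let $V_1,V_2,V_3$ have centered rows, and denote their $j$th rows by $v_1,v_2,v_3$. By \eqref{eq:cum}, row $j$ of $D_3(D_3(V_1,V_2),V_3)$ is $c_j^2[\Pi(v_1v_2v_3)-\mean(v_1v_2)v_3]$. Consequently,
\begin{align*}
K(V_1,V_2,V_3):=\tfrac12\big[&D_3(D_3(V_1,V_3),V_2)+D_3(D_3(V_2,V_3),V_1)\\
&-D_3(D_3(V_1,V_2),V_3)-D_2(D_4(V_1,V_2,V_3))\big]
\end{align*}
has $j$th row $c_j^2\mean(v_1v_2)\,v_3$.

\paragraph{Two reference arrays.}
Start from $V=G_0:=\nabla\ft(0)$ and iterate $V\gets(3V-K(V,V,V))/2$. Each number $c_j\mean(v_j^2)^{1/2}$ starts in $[(\rho/d)^2,1]$ and follows the recursion of Lemma~\ref{lem:ns}. Hence $V$ converges to an array $E$ with $c_j^2\mean(e_j^2)=1$ for every $j$. In particular,
\begin{equation}\label{eq:scalar}
K(aE,E,V)=aV .
\end{equation}
Thus $aE$ stores one scalar per row, and \eqref{eq:scalar} multiplies by these scalars.

Next start from $V=E$ and iterate $V\gets2V-D_2(K(V,E,V))$. If $V=aE$, this maps $a_j$ to $2a_j-c_ja_j^2$, which squares $1-c_ja_j$. Hence $V$ converges to $F=c^{-1}E$. In both iterations, the error after $i$ steps is at most
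\begin{equation}\label{eq:setup}
(d/\rho)^{O(1)}\exp\big(-2^i(\rho/d)^4\big).
\end{equation}

\paragraph{Part (a).}
Assume first that $E$ and $F$ are exact. Represent an array $Y$ with row means $a$ by the pair $(\Pi Y,aE)$. Sums are immediate. The constant array $\alpha$ is represented by $(0,\alpha E)$, and $\nabla\ft(Y)$ by $(\nabla\ft(\Pi Y),0)$. The entry-wise product of $(U,aE)$ and $(V,bE)$ is represented by
\[
\big(c^{-1}D_3(U,V)+aV+bU,\ \ c^{-2}K(U,V,E)+a(bE)\big).
\]
By \eqref{eq:scalar}, each step takes $O(1)$ instructions. All registers, including those of the two iterations, are bounded by some $M=(M_0d/\rho)^{O(1)}$.

By Lemma~\ref{lem:prog}(i), output error $\delta/2$ requires $E$ and $F$ only to accuracy $\delta_1=\delta M^{-O(S)}$. By \eqref{eq:setup}, the second iteration reaches accuracy $\delta_1/2$ from the exact $E$ in $i_1=O(\log(d/\rho)+\log\log(M/\delta_1))$ steps. By Lemma~\ref{lem:prog}(i) again, it suffices to start it from $E$ known to accuracy $\delta_2=\delta_1M^{-O(i_1)}$. The first iteration achieves this in $i_2=O(\log(d/\rho)+\log\log(M/\delta_2))$ steps. Altogether,
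\[
i_1+i_2=O\big(\log(Sd/\rho)+\log\log(M_0/\delta)\big).
\]
Applying Lemma~\ref{lem:prog}(ii) to the complete program, with error $\delta/2$, proves (a).

\paragraph{Part (b).}
Row $j$ of $G_0$ is $dc_j(u-P_j)$. The array $P$ is therefore represented by $(-c^{-1}G_0/d,\,E/d)$, which takes $O(1)$ instructions. Define, entry by entry,
\[
Y_0=(1-\epsilon/4)P+\epsilon/(4d),\qquad X_t=(1-Y_t)/2,\qquad Y_{t+1}=Y_t(1+X_t).
\]
Each entry $y$ of $Y_t$ stays in $(0,1]$. It grows by a factor of at least $5/4$ while $y\le1/2$. Afterwards, $1-y$ is multiplied by at most $3/4$ per step. For some $k=O(\log(d/\epsilon))$, we thus have $|\log Y_k|\le\epsilon/16$. Moreover,
\[
\log Y_0=\log Y_k-\sum_{t<k}\log(1+X_t),\qquad0\le X_t\le1/2 .
\]
Replacing each $\log(1+X_t)$ by $O(\log(k/\epsilon))$ Taylor terms approximates $\log Y_0$ within $\epsilon/8$. This takes $O(\log^2(d/\epsilon))$ steps with entries of size $O(k)$. Simulate these steps as in (a) with $\delta=\epsilon/8$. Each row of $\Theta-\log Y_0$ then has oscillation at most $\epsilon/2$. By \eqref{eq:osc}, $\KL(P_j\|\sigma(\theta_j))\le-\log(1-\epsilon/4)+\epsilon/2\le\epsilon$ for every $j$. \qed

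\section{Proof of Theorem~\ref{thm:out}}\label{app:out}

Here $\Pi$ acts on each column, and $e_0$ is the unit vector of the bias coordinate. Gradients of $\fo$ have centered columns. For $U,V$ with centered columns, \eqref{eq:cum} gives
\begin{equation}\label{eq:head}
dD_2(U)=U\Sigma,\qquad dD_3(U,V)=\Pi\,\E\big[\big((Uz)(Vz)\big)z^\top\big].
\end{equation}
Row $k$ of a gradient is $g_k=\E[(\sigma(Wz)_k-\mathbf 1_{y=k})z]$. Since $|\ip{g_k}w|\le\E|\ip wz|\le\|w\|_\Sigma$, we have $\|g_k\|_2\le\|g_k\|_{\Sigma^{-1}}\le1$.

\begin{lemma}[Per-token normalization]\label{lem:row}
Let $0<\eta<1$ and $M=dM_0/(\mu\eta)$. A program with $O(\sqrt\kappa+\log^2M)$ instructions maps any gradient $G$ to a matrix $U$ with $\rn U\le7$ and $\ip GU\ge\dn G-\eta$.
\end{lemma}
\begin{proof}
\emph{Preconditioning the features.} Multiply a rescaled Chebyshev polynomial for $[\mu,\kappa\mu]$ by $1-\lambda$. This gives a polynomial $Q(\lambda)$ of degree $O(\sqrt\kappa)$ with $Q(0)=1$ and $|Q|\le1/2$ on $[\mu,\kappa\mu]\cup\{1\}$. The matrix $A=\Sigma^{-1}(I-Q(\Sigma))$ is a polynomial in $\Sigma$. By \eqref{eq:head}, right multiplication by $A$ takes $O(\sqrt\kappa)$ instructions. The matrix $N=A\Sigma A$ satisfies
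\[
\tfrac14\Sigma^{-1}\preceq N\preceq\tfrac94\Sigma^{-1},\qquad N\Sigma N\preceq\tfrac94N .
\]
Put $V=GA$ and $b_k=g_k^\top Ng_k\in[0,9/4]$.

\emph{Arithmetic in the bias column.} Represent $a\in\R^d$ by the matrix $(\Pi a)e_0^\top$ and the scalar $\mean(a)$. Since $\E z=e_0$, \eqref{eq:head} gives
\[
dD_3\big((\Pi a)e_0^\top,(\Pi a')e_0^\top\big)=\Pi\big((\Pi a)(\Pi a')\big)e_0^\top .
\]
Also, $\mean((\Pi a)(\Pi a'))=\ip{\Pi a}{\Pi a'}/d$. The representation of $aa'$ therefore takes $O(1)$ instructions.

We obtain the representation of $b$ as follows. Its mean is $\ip V{V\Sigma}/d$. The bias column of $dD_3(V,V)$ is $\Pi b$. Right multiplication by $\Sigma^J$ preserves that column and multiplies the norm of the remaining block by at most $2^{-J}$. For now, suppose that this block is removed exactly.

\emph{Normalizing.} Start from $a=\one/2$ and repeat $a\gets a(3-ba^2)/2$ for $i$ steps. Lemma~\ref{lem:ns}, applied to $a_k\sqrt{b_k}$, gives
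\[
a_k\sqrt{b_k}\le1,\qquad\sqrt{b_k}-a_kb_k\le\sqrt{b_k}\,e^{-2^ib_k/4}\le2^{-i/2}.
\]
Choose $i=O(\log(d/\eta))$ such that $2^{-i/2}\le\eta/(4d)$, and output
\[
U=2\big[dD_3((\Pi a)e_0^\top,V)+\mean(a)V\Sigma\big]A=2\Pi\diag(a)GN .
\]
Row $k$ of $2\diag(a)GN$ has $\Sigma$-norm at most $3a_k\sqrt{b_k}\le3$. Centering at most doubles the largest row norm, so $\rn U\le6$. Since $G$ has centered columns,
\[
\ip GU=2\sum_ka_kb_k\ge2\sum_k\sqrt{b_k}-\eta/2\ge\dn G-\eta/2 .
\]

\emph{Choosing $J$.} Between the multiplication by $\Sigma^J$ and the final multiplication by $A$, there are $O(\log M)$ instructions. Their registers, the derivatives of $\fo$ and $\|A\|$ are all bounded by $M^{O(1)}$. By Lemma~\ref{lem:prog}(i), some $J=O(\log^2M)$ makes the Frobenius error in $U$ at most $\eta/(2\sqrt d)$. Since $\Sigma\preceq I$ and $\|G\|_F\le\sqrt d$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
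Let $\eta=\epsilon/(2R)$, $W_0=0$ and $\alpha_t=2/(t+2)$. Obtain $U_t$ from $G_t=\nabla\fo(W_t)$ by Lemma~\ref{lem:row}, and set
\[
W_{t+1}=(1-\alpha_t)W_t-\alpha_tRU_t .
\]
Then $\rn{W_t}\le7R$ for all $t$. For $\rn{W^\circ}\le R$, convexity gives
\[
\ip{G_t}{-RU_t-W_t}\le\ip{G_t}{W^\circ-W_t}+R\eta\le\fo(W^\circ)-\fo(W_t)+\epsilon/2 .
\]
Moreover, $\nabla^2\fo(W)[V,V]\le\E\|Vz\|_\infty^2\le\Lambda\rn V^2$ for all $W$ and $V$. Hence $\Delta_t=\fo(W_t)-\fo(W^\circ)-\epsilon/2$ satisfies
\[
\Delta_{t+1}\le(1-\alpha_t)\Delta_t+98\Lambda R^2\alpha_t^2 .
\]
By induction, $\Delta_t\le392\Lambda R^2/(t+2)$ for $t\ge1$. After $O(\Lambda R^2/\epsilon)$ iterations, the excess loss is at most $3\epsilon/4$.

The whole computation is a fixed program, and the gradient and higher derivatives of $\fo$ are bounded in terms of $d$ and $M_0$. Its registers are therefore bounded in terms of the given parameters. Apply Lemma~\ref{lem:prog}(ii) with error $\epsilon/(4\sqrt d)$. Since $\fo$ is $\sqrt d$-Lipschitz, the theorem follows.
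\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instance.}
Let $s=1/(10n^4)$ and $x\sim\mathcal N(0,C)$ with $C$ diagonal. Give $C$ the eigenvalue $s/16$ with multiplicity $16n^4$. For $l=1,\dots,n$, give it the eigenvalue $sl^2$ with multiplicity $\lceil n^4/l^4\rceil$. The first group has trace $1/10$, and group $l$ has trace between $1/(10l^2)$ and $2/(10l^2)$. Hence $\operatorname{tr}C\le1/2$, $\mu=s/16$, $\kappa=16n^2$ and $M_0=O(1)$.

Let $\varphi(t)=1/(1+e^{-t})$, $w^\circ=\one$ and $\Pr(y=1\mid x)=\varphi(\ip{w^\circ}x)$. The classes are balanced by symmetry. Write $W(w)$ for the matrix with rows $\pm(0,w)/2$. Then $W^\circ=W(w^\circ)$ is a minimizer and $\rn{W^\circ}\le1$. Since there are two rows, $\Lambda=2$ is valid. This proves (a).

\paragraph{The lower bound.}
By symmetry and Gaussian integration by parts, the rows of $\nabla\fo(W(w))$ are
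\[
\pm\big(0,\ \alpha(w)Cw-\alpha(w^\circ)Cw^\circ\big),\qquad\alpha(w)=\E\varphi'(\ip wx).
\]
By induction, the output after $n$ gradients is $W(w)$ with $w^\circ-w=Q(C)w^\circ$, where $\deg Q\le n$ and $Q(0)=1$. The Gaussian variable $X=\ip{w-w^\circ}x$ then satisfies
\begin{equation}\label{eq:var}
\E X^2\ge\frac1{10}\Big(Q(1/16)^2+\sum_{l=1}^n\frac{Q(l^2)^2}{l^2}\Big).
\end{equation}
Lagrange interpolation at $0,1,4,\dots,n^2$ gives
\[
Q(t)=\prod_{l=1}^n\Big(1-\frac t{l^2}\Big)+\sum_{l=1}^nQ(l^2)\frac t{l^2}\prod_{k\ne l}\frac{k^2-t}{k^2-l^2},
\]
where $k$ ranges over $1,\dots,n$. For $t\in[0,1]$, the last product has absolute value at most
\[
\prod_{k\ne l}\frac{k^2}{|k^2-l^2|}=\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le2 .
\]
If $\sum_lQ(l^2)^2/l^2\le1$, then Cauchy--Schwarz gives $Q(1/16)\ge1-\pi^2/96-\pi/(8\sqrt6)>1/2$. Whether or not this condition holds, \eqref{eq:var} yields $\E X^2\ge1/40$.

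By convexity, moving $w$ towards $w^\circ$ does not increase the loss, so we may assume $\E X^2=1/40$. The excess loss is the expected KL divergence between Bernoulli laws with logits $\ip{w^\circ}x$ and $\ip{w^\circ}x+X$. With probability at least $1/4$, both $|\ip{w^\circ}x|\le3$ and $1\le\sqrt{40}\,|X|\le2$ hold. On this event the divergence is at least $\varphi'(4)X^2/2$. This proves (b) with $\epsilon_0=\varphi'(4)/320$.

\paragraph{The SignGD bound.}
We use Theorem~4.8 of \citet{yadav25}. It states that if $f$ is convex and $L$-smooth in a norm, and $r$ is the smallest norm of a minimizer, then normalized steepest descent from $0$, with weight decay $1/r$ and learning rate $r\log T/T$, has error at most $8Lr^2\log T/T$ for $T\ge2$. In the entry-wise $\ell_\infty$ norm, our instance has $r=1/2$ and $L\le2(1+\operatorname{tr}C)\le3$. This proves (c). \qed

\end{document}
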